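# Sharp Limits on the Accuracy and Solvability of Finite-Range Coulomb Gas Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-range Coulomb gas (FRCG) models replace Dyson's gas of $N$ levels by one in which each level repels only $d$ neighbours on either side. We determine how closely any model of range $d$ can reproduce the spacings of the circular $\beta$-ensemble. For fixed $\beta>0$, as $d\to\infty$ and $N/d\to\infty$, the least relative entropy of the ensemble from such a model is $(1+o(1))N/(8d)$, even if many-body interactions are allowed. This value is attained by an explicit Coulomb gas. Its pair weights are given by an elliptic integral, with an extra weight $\pi d/2$ on the $d$th neighbour. The usual equal-weight gas loses more than twice as much. For integer $\beta$, we also show that the integral equation of the equal-weight gas has exactly $\prod_{k=1}^{d-1}(k\beta+1)$ nonzero eigenvalues, counted with algebraic multiplicity.

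***Introduction.***—The eigenangles of a circular random matrix ensemble form a gas in which every pair of particles repels logarithmically [1]. Keeping only the pairs at most $d$ places apart gives the FRCG. The model goes back to work of Pandey (see [2,3]), and Bogomolny, Gerland and Schmit analysed it through a transfer operator [4]. Pandey, Kumar and Puri [2] proposed it as a description of banded random matrices and quantum kicked rotors.

Two properties make the model attractive. Its statistics move towards those of the classical ensembles as $d$ grows, as the simulations of [2] show. For integer $\beta$ it is also solvable by an integral equation with finitely many nonzero eigenvalues. In this Letter we find how far each property can be pushed. We prove a lower bound on the information lost by every model of range $d$, and construct a Coulomb gas that attains it. We then determine the size of the integral equation.

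The constant $1/8$ has two precedents. For stationary Gaussian sequences it follows from the prediction theory of fractionally differenced noise [5,6]. For critical quantum chains, numerics and conformal field theory give a term $\frac18\log n$ in the Shannon entropy of a block of $n$ sites [7], whose formal derivative is $1/(8n)$. Neither gives a bound for level spacings, which are not Gaussian, or identifies an optimal gas. Our proofs use two established ideas: convexity of the ordered log-gas [8], and the study of fluctuations through small displacements of the particles [9].

***Models of range $d$.***—Fix $\beta>0$ and sample $N$ angles with density proportional to $\prod_{i<j}|e^{i\theta_i}-e^{i\theta_j}|^\beta$. Read the spacings cyclically from a uniformly chosen level, and scale them so that $s_1+\dots+s_N=N$. Let $P$ be their joint probability density (jpd) on this simplex. Indices are taken modulo $N$.

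A *model of range $d$* is any jpd on the simplex of the form

$$Q(s)=\prod_{j=1}^N F_j(s_{j+1},\dots,s_{j+d}).\tag{1}$$

The measurable functions $F_j\ge0$ are arbitrary and may depend on $N,d,\beta$. Among these models are the weighted Coulomb gases

$$Q_w(s)\propto\prod_{j=1}^N\prod_{k=1}^d(s_{j+1}+\dots+s_{j+k})^{\beta w_k}.\tag{2}$$

Equal weights $w_k=1$ give Eq. (6) of [2]. We measure accuracy by the relative entropy $D(P\|Q)=E_P\log(P/Q)$. Unless stated otherwise, limits are taken as $d\to\infty$ and $N/d\to\infty$.

**Theorem 1.** *For every $\beta>0$,*
$$\liminf\ \frac dN\,\inf_Q D(P\|Q)\ \ge\ \frac18,$$
*where the infimum is over all models of range $d$.*

A *profile* is a pair $(W,\kappa)$, where $\kappa\ge0$ and $W$ is continuous and strictly positive on $[0,1]$, with $W(x)=1+O(x^{3/2})$. It defines the weights

$$w_k=W(k/d)\quad(k<d),\qquad w_d=W(1)+\kappa d,\qquad w_k=0\quad(k>d).\tag{3}$$

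Put $V(y)=y-1-\log y$ and

$$r(\omega)=\frac{2}{\pi\omega}\left[\int_0^1W(x)\frac{1-\cos\omega x}{x^2}\,dx+\kappa(1-\cos\omega)\right],\qquad \mathcal J=\frac1{2\pi}\int_0^\infty V(r(\omega))\,d\omega.\tag{4}$$

**Theorem 2.** *(a) For every $\beta>0$ and every profile, $(d/N)\,D(P\|Q_w)\to\mathcal J<\infty$.*

*(b) Equal weights give $\mathcal J>1/4$.*

*(c) Exactly one profile has $\mathcal J=1/8$, namely*

$$W_*(x)=\int_0^{\pi/2}\frac{\cos^2\varphi\,d\varphi}{\sqrt{\cos^2\varphi+x^2\sin^2\varphi}},\qquad \kappa_*=\frac\pi2.\tag{5}$$

The function $W_*$ decreases from $1$ to $\pi/4$. The optimal gas therefore weakens the intermediate repulsions slightly and makes the last one very strong.

We next state the result on solvability. Write $\beta_k=\beta w_k$ for arbitrary weights in (2), and let $\mu=1+\sum_k\beta_k$. Let $a_i$ be the distance from the last level of a chain to its $i$th predecessor. Adding one level is described by the operator

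$$(T\psi)(a_1,\dots,a_{d-1})=\int_0^\infty e^{-\mu s}s^{\beta_1}\prod_{i=1}^{d-1}(s+a_i)^{\beta_{i+1}}\,\psi(s,s+a_1,\dots,s+a_{d-2})\,ds.\tag{6}$$

It acts on continuous functions of polynomial growth on $0\le a_1\le\dots\le a_{d-1}$. For equal weights, $T\psi=\lambda\psi$ is Eq. (70) of [4]. For $d=2$ it is also Eq. (20) of [2].

**Theorem 3.** *Let $d\ge2$ and let $\beta_1,\dots,\beta_d$ be nonnegative integers. The number of nonzero eigenvalues of $T$, counted with algebraic multiplicity, is*

$$\mathcal N=\prod_{i=1}^{d-1}(1+\beta_{i+1}+\dots+\beta_d).\tag{7}$$

*If the Boltzmann weight of an open chain of $2d-2$ spacings is an entry of a product $M_1(s_1)\cdots M_{2d-2}(s_{2d-2})$ of square matrices, their dimension is at least $\mathcal N$.*

For equal weights, $\mathcal N$ is $d!$ when $\beta=1$ and $(2d-1)!!$ when $\beta=2$. The count $\beta(d-1)+1$ stated in [2] is only the largest factor of (7). For example, $\beta=2$ and $d=5$ give $945$ eigenvalues rather than $9$.

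***Convex structure.***—Write $s_j=1+u_j-u_{j-1}$, where $u\in\mathbb R^{\mathbb Z_N}$ is taken modulo constants. For $k\ge1$ set
$$\nabla_{jk}g=\frac{g_{j+k}-g_j}{k},\qquad y_{jk}=1+\nabla_{jk}u.$$
Thus $y_{jk}$ is the average of $s_{j+1},\dots,s_{j+k}$.

Fix a profile. For $0\le t\le1$ let $w_k^t=1-t+tw_k$, and let $P_t\propto e^{-H_t}$, where

$$H_t(u)=\beta\sum_{j\in\mathbb Z_N}\sum_{k\ge1}w^t_kV(y_{jk}).\tag{8}$$

We set $H_t=+\infty$ unless all $s_j>0$. The series converges because $|y_{jk}-1|\le N/k$.

Since $\sum_j(y_{jk}-1)=0$, we have $P_1=Q_w$. At $t=0$, two levels separated by an arc of length $x$ contribute the factors $(x+lN)^\beta(N-x+lN)^\beta$ for $l\ge0$, up to constants. Euler's product for the sine then gives $P_0=P$.

Each $P_t$ is log-concave and cyclically invariant, so $E_ty_{jk}=1$. Constants $c,C>0$ below do not depend on $t,d,N$.

Define the circulant operator $A_t$ and its eigenvalues by

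$$\langle g,A_tg\rangle=\beta\sum_{j,k}w_k^t(\nabla_{jk}g)^2,\qquad A_t(\theta)=2\beta\sum_kw^t_k\frac{1-\cos k\theta}{k^2}.\tag{9}$$

Here $\theta$ runs over the nonzero multiples of $2\pi/N$ in $(-\pi,\pi]$. Define $B_t$ in the same way with $w_k^t/k$ in place of $w_k^t$. Let $S_t(\theta)=E_t|\hat u(\theta)|^2$, where $\hat u$ is the unitary Fourier transform. We have

$$A_0=\beta|\theta|\Big(\pi-\frac{|\theta|}2\Big),\qquad A_t\ge c\min(|\theta|,d\theta^2),\qquad |A_1-A_0|\le C\min(|\theta|,1/d).\tag{10}$$

For the second relation, keep the terms $k\le\min(d,\pi/|\theta|)$ in (9). For the third, use $A_1\le Cd\theta^2$ and $\sum_k|w_k-1|k^{-2}\le C/d$.

We use the following standard facts [10,11].

- Marginals of log-concave densities are log-concave.
- A real log-concave variable $Y$ satisfies $\|Y\|_q\le C_qE|Y|$ and $\Pr(|Y|\le xE|Y|)\le Cx$. In particular, $E|Y|^q\asymp(E|Y|)^q$ for each $q>0$.
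- A density $e^{-H}$ on a convex domain, with $\operatorname{Hess}H>0$, satisfies the Brascamp–Lieb inequality $\operatorname{Var}F\le E\sup_v[2\langle\operatorname{grad}F,v\rangle-\operatorname{Hess}H(v,v)]$.

**Lemma 1.** *Put $\varepsilon_k=k^{-1}(\log 2k+k/d)^{1/2}$, so that $\varepsilon_k^2\le C/k$. There is $p\in(1,2)$ such that, under $P_t$ and for every $q\ge1$,*

$$E_t\,y_{jk}^{-p}\le C,\qquad \|y_{jk}-1\|_q\le C_q\varepsilon_k,\tag{11}$$

$$A_t^2S_t\le A_t+CB_t\le C'A_t.\tag{12}$$

*For every real even function $\chi$,*

$$\operatorname{Var}_t\sum_\theta\chi(\theta)|\hat u(\theta)|^2\le C\sum_\theta\chi(\theta)^2/A_t(\theta)^2.\tag{13}$$

*Proof.* Choose a constant $\alpha\in(0,1]$ with $\alpha\le\beta w_1^t$ for all $t,d$. Then $e^{-H_t}/s_1^\alpha$ is bounded and log-concave. So the density of $s_1$ is proportional to $s^\alpha$ times the density of a positive log-concave variable $Y$.

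The identity $1=E_ts_1=EY^{1+\alpha}/EY^\alpha$ gives $EY\asymp1$. Hence $P_t(s_1\le x)\le Cx^{1+\alpha}$. Taking $p=1+\alpha/2$ and applying Jensen's inequality to the average $y_{jk}$ proves the first bound in (11).

The Hessian of $H_t$ is $\beta\sum w_k^t(\nabla_{jk}v)^2/y_{jk}^2$. Suppose that $\operatorname{grad}F=A_tg$, where $g$ may depend on $u$. Maximizing term by term in the Brascamp–Lieb inequality gives

$$\operatorname{Var}_tF\le\beta\sum_{j,k}w_k^t\,E_t\big[y_{jk}^2(\nabla_{jk}g)^2\big].\tag{14}$$

Take $g$ deterministic. Since $E_ty_{jk}^2\le C$, we obtain $A_tS_t\le C$. By (10),
$$k^2\operatorname{Var}_ty_{jk}=\frac2N\sum_\theta(1-\cos k\theta)S_t\le\frac CN\sum_\theta\left[\min\Big(k,\frac1{|\theta|}\Big)+\frac1d\min\Big(k^2,\frac1{\theta^2}\Big)\right]\le Ck^2\varepsilon_k^2.$$
Log-concavity completes (11). Inserting the improved bound $E_ty_{jk}^2\le1+C/k$ in (14) gives (12).

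For (13), take $g=2A_t^{-1}\chi u$, with $\chi$ acting as a Fourier multiplier. Now $\nabla_{jk}g$ is linear in $u$, hence log-concave. Cauchy–Schwarz gives $E_t[y_{jk}^2(\nabla_{jk}g)^2]\le CE_t(\nabla_{jk}g)^2$. The right side of (14) is thus at most $C\sum\chi^2S_t/A_t$, and (12) applies. ∎

***Displacements on the scale $d$.***—A deterministic vector $g$ is a *displacement* if it is supported in an arc of $O(d)$ sites and $\max_j|g_{j+1}-g_j|=O(1/d)$. For each $k$, only $O(d)$ of the numbers $\nabla_{jk}g$ are nonzero. Therefore

$$\sum_j|\nabla_{jk}g|^q\le\frac{C_q\,d}{\max(d,k)^q},\qquad\langle g,A_tg\rangle\le C,\qquad\langle g,B_tg\rangle\le C\frac{\log d}{d}.\tag{15}$$

The next lemma says that the gas is nearly Gaussian along displacements, even when all other coordinates are known. We write $h$ for differential entropy.

**Lemma 2.** *Fix $t$ and $n$. Let $g^1,\dots,g^n$ be displacements supported in a common arc of $O(d)$ sites. Suppose that $\langle g^a,A_tg^b\rangle\to\Gamma_{ab}$, with $\Gamma$ positive definite. For $u$ sampled from $P_t$, define the probability density*
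$$\rho_u(\xi)\propto\exp\Big[-H_t\Big(u+\sum_a\xi_ag^a\Big)\Big],\qquad \xi\in\mathbb R^n.$$

*(a) The covariance of $\rho_u$ and the entropies of its coordinate marginals converge in probability to those of a Gaussian with covariance $\Gamma^{-1}$.*

*(b) If $n=1$, then $E_te^{-h(\rho_u)}\le C$.*

Up to a translation of $\xi$, $\rho_u$ is the conditional density given $u$ modulo the span of the $g^a$.

*Proof.* For a displacement $g$, let $Z_g=\langle\operatorname{grad}H_t(u),g\rangle$. Since $V'(y)=(y-1)-(y-1)^2/y$,
$$Z_g=\langle A_tg,u\rangle-\beta\sum_{j,k}w_k^t\,\nabla_{jk}g\,\frac{(y_{jk}-1)^2}{y_{jk}}.$$
The first term has bounded second moment by (12) and (15). By Hölder's inequality and (11), the second has $L^1$ norm at most $C\sum_kw_k^t\varepsilon_k^2\,d/\max(d,k)\le C$. Thus $E_t|Z_g|\le C$.

When $n=1$, the density $\rho_u$ is unimodal and vanishes at the ends of its support. Hence $e^{-h(\rho_u)}\le\max\rho_u=\frac12\int|\rho_u'|$. The last integral is the conditional mean of $|Z_{g^1}|$, which proves (b).

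For (a), we first show that in probability

$$H_t(u+g)-H_t(u)=Z_g+\tfrac12\langle g,A_tg\rangle+o(1).\tag{16}$$

Put $b_{jk}=\nabla_{jk}g$, $z_{jk}=b_{jk}/y_{jk}$ and $z_*=\max_j|z_{j1}|$. Each $z_{jk}$ is a weighted average of the $z_{i1}$, so $|z_{jk}|\le z_*$. Also $E_tz_*^p\le Cd^{1-p}\to0$. On the event $z_*\le1/2$,
$$H_t(u+g)-H_t(u)-Z_g=\beta\sum w_k^tV(1+z_{jk})=\tfrac\beta2(1+O(z_*))\sum w_k^tz_{jk}^2.$$
On the same event, with $q=(1+p)/2$,
$$|z_{jk}^2-b_{jk}^2|\le6b_{jk}^2|y_{jk}-1|+|b_{jk}|^qy_{jk}^{-q}\mathbf 1_{\{y_{jk}<1/2\}}.$$
Hölder's inequality and a sufficiently high moment in (11) give $E_t[y_{jk}^{-q};\,y_{jk}<1/2]\le Ck^{-2}$. Multiply the last display by $w_k^t$ and sum over $j,k$. By (15), the right side then has mean $O(d^{-1/2}+d^{1-q})$. This proves (16).

The vector $(Z_{g^a})_a$ is tight. Given any subsequence, pass to a further subsequence and a Skorokhod representation. By (16), the convex functions $H_t(u+\sum\xi_ag^a)-H_t(u)$ then converge almost surely, at all rational $\xi$, to a function $Z\cdot\xi+\frac12\xi\cdot\Gamma\xi$.

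Convex functions that converge to finite limits on a dense set converge locally uniformly [12]. Since $\Gamma>0$, convexity also gives an eventual lower bound $|\xi|-C(Z)$. Dominated convergence now applies to the normalizations, moments and marginal densities. It applies to the entropies as well, because $|x\log x|\le C\sqrt x$ on bounded intervals. ∎

***Lower bound for all models.***—We now prove Theorem 1, working at $t=0$. We condition on everything except a chain of displacements. Along this chain every model of range $d$ is Markov, while $P$ retains long memory.

*Step 1: reduction to a chain.* Fix integers $m\ge2$ and $n,K\ge m$. Put $\ell=\lceil d/(m-1)\rceil$ and $M=\lfloor N/\ell\rfloor-K-1$, so that $dM/N\to m-1$. Introduce the tent functions
$$g^a_j=(1-|j/\ell-a|)_+,\qquad 1\le a\le M,\quad0\le j<N.$$
They all vanish on an arc of length at least $K\ell\ge d$. Write $u=\zeta+\sum_a\xi_ag^a$, with $\zeta$ orthogonal to all the tents in the inner product defined by $A_0$.

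For fixed $\zeta$, each factor of (1) depends on at most $m+1$ consecutive $\xi_a$. Given $\zeta$, the sequence $\xi$ is therefore Markov of order $m$ under $Q$. The chain rule and the nonnegativity of relative entropy give

$$D(P\|Q)\ge\sum_{a=1}^Mh(\xi_a\mid\xi_{a-m},\dots,\xi_{a-1},\zeta)-h(\xi\mid\zeta).\tag{17}$$

Nonpositive indices are omitted. All entropies refer to $P$, so the right side does not involve $Q$. They are finite because $P$ is bounded with bounded support.

*Step 2: the joint entropy.* Let $G_{ab}=\langle g^a,A_0g^b\rangle$ and $g=\sum c_ag^a$, with $c_0=c_{M+1}=0$. Pairs lying in one interval $[a\ell,(a+1)\ell]$, where $g$ is affine, already give

$$\langle g,A_0g\rangle\ge\frac{\beta\ell}2\sum_j(\nabla_{j1}g)^2=\frac\beta2\sum_a(c_{a+1}-c_a)^2.\tag{18}$$

Also $\sum_j(\nabla_{jk}g)^2\le\sum_j(\nabla_{j1}g)^2$. Splitting the sum for $B_0$ at $k=\ell$ therefore gives $\langle g,B_0g\rangle\le C\ell^{-1}\log\ell\,\langle g,A_0g\rangle$.

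Since $\langle A_0g,u\rangle=c\cdot G\xi$, Eq. (12) yields $\operatorname{Cov}\xi\le(1+o(1))G^{-1}$. Gaussians maximize entropy at given covariance, so
$$h(\xi\mid\zeta)\le h(\xi)\le\tfrac M2\log(2\pi e)-\tfrac12\log\det G+o(M).$$

Write $z=e^{i\vartheta}$, and let $\langle f\rangle$ be the mean of $f$ over the unit circle. Keeping only $k\le K\ell$ in (9) bounds $G$ below by a Toeplitz matrix, since no such pair reaches across the empty arc. Its symbol $\mathsf a_{K,\ell}$ is an even trigonometric polynomial of degree at most $K+1$. By Riemann sums and Plancherel's theorem, it converges as $\ell\to\infty$ to
$$\mathsf a_K(\vartheta)=\beta\sum_{\omega\in\vartheta+2\pi\mathbb Z}\frac{|1-z|^4}{\omega^4}\int_0^K\frac{2(1-\cos\omega x)}{x^2}\,dx.$$
As $K\to\infty$, this increases to

$$\mathsf a(\vartheta)=\pi\beta\,|1-z|^4\sum_{l\in\mathbb Z}|\vartheta+2\pi l|^{-3}.\tag{19}$$

The symbol $\mathsf a_{K,\ell}$ vanishes at $\vartheta=0$, because the tents on $\mathbb Z$ sum to one. The quotient $\mathsf a_{K,\ell}/|1-z|^2$ is thus a trigonometric polynomial, and it is at least $\beta/2$ by (18). Its logarithm therefore converges uniformly as $\ell\to\infty$.

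A Toeplitz determinant of order $M$ with symbol $f\ge0$ is at least $e^{M\langle\log f\rangle}$ [5]. We conclude that

$$h(\xi\mid\zeta)\le\tfrac M2\big[\log(2\pi e)-\langle\log\mathsf a_K\rangle+o(1)\big].\tag{20}$$

*Step 3: the conditional entropies.* Let $n<a\le M-n$. Conditioning also on all $\xi_b$ with $|b-a|>n$ can only decrease the $a$th term in (17). That term is therefore at least $E\eta(u)$. Here $\eta(u)$ is the entropy of the central coordinate given its $m$ predecessors, under the density $\rho_u$ built from $g^{a-n},\dots,g^{a+n}$. By cyclic invariance, $E\eta$ does not depend on $a$.

The Gram matrix of these tents converges to the Toeplitz matrix $\Gamma_n$ of order $2n+1$ with symbol $\mathsf a$. Indeed, the terms $k>K'\ell$ contribute $O(1/K')$ for any $K'$, by (15). Lemma 2(a) gives $\eta\to\frac12\log(2\pi e\sigma^2_{m,n})$ in probability, where
$$\sigma_{m,n}^2=\min\{c\cdot\Gamma_n^{-1}c:\ c_0=1,\ \operatorname{supp}c\subset[-m,0]\}.$$

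Now condition on all the noncentral coordinates. Lemma 2(b) and Jensen's inequality show that $Ee^{-\eta}\le C$. The negative part of $\eta$ is thus uniformly integrable, and Fatou's lemma gives $\liminf E\eta\ge\frac12\log(2\pi e\sigma_{m,n}^2)$.

The remaining $2n$ terms of (17) are at least $-C$, again by Lemma 2(b). Since $M\to\infty$,

$$\liminf\frac dN\inf_QD(P\|Q)\ge\frac{m-1}2\big[\log\sigma_{m,n}^2+\langle\log\mathsf a_K\rangle\big].\tag{21}$$

*Step 4: a prediction problem.* For $f\ge0$, let $v_j(f)$ be the minimum of $\langle|R(z)|^2f\rangle$ over polynomials $R$ of degree at most $j$ with $R(0)=1$. The weight $|1-z|$ has geometric mean one. Its partial autocorrelations have modulus $1/(2k+1)$ for $k\ge1$ [5]. Hence

$$\log v_j(|1-z|)=-\sum_{k>j}\log\big(1-(2k+1)^{-2}\big)=\frac1{4j}+O(j^{-2}).\tag{22}$$

Put $R(z)=\sum_ic_{-i}z^i$. As $n\to\infty$, the quantity $c\cdot\Gamma_n^{-1}c=\sup_x(2c\cdot x-x\cdot\Gamma_nx)$ increases to $\langle|R|^2/\mathsf a\rangle$, by density of trigonometric polynomials. These functions of $c$ are continuous and coercive, so their minima also converge.

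Because $\mathsf a\asymp|\vartheta|$, the limit is finite only if $R(1)=0$. It follows that $\sigma_{m,n}^2\to v_{m-1}(f)$, where $f=|1-z|^2/\mathsf a$. Letting $n,K\to\infty$ turns the right side of (21) into
$$\frac{m-1}2\big[\log v_{m-1}(f)-\langle\log f\rangle\big].$$

By (19), $f=|1-z|\,b$ with $b$ strictly positive and $C^2$ on the circle. Jackson's theorem approximates $b$ within $O(\nu^{-2})$ by a trigonometric polynomial of degree $\nu$. Fejér–Riesz factorization then gives $b=(1+O(\nu^{-2}))|R_\nu|^2$, where $R_\nu$ has degree at most $\nu$ and no zeros in the closed disc. In particular, $\langle\log f\rangle=\log|R_\nu(0)|^2+O(\nu^{-2})$.

Multiplying trial polynomials by $R_\nu/R_\nu(0)$ shows that
$$\log v_{m-1}(f)-\langle\log f\rangle\ge\log v_{m-1+\nu}(|1-z|)-O(\nu^{-2}).$$
Take $\nu=\lfloor m^{2/3}\rfloor$ and let $m\to\infty$. By (22), the right side is $(1+o(1))/(4m)$. This proves Theorem 1. ∎

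***Loss of a weighted gas.***—We prove Theorem 2(a). By Riemann sums, $A_1(\omega/d)/A_0(\omega/d)\to r(\omega)$ locally uniformly on $(0,\infty)$. The bounds (10), which hold for all real $|\theta|\le\pi$, give $r\ge c\min(1,\omega)$ and $|r-1|\le C\min(1,1/\omega)$. Hence $\mathcal J<\infty$.

Put $U=H_1-H_0$, $D=D(P_0\|P_1)$ and

$$\Delta(F)=\int_0^1(E_0F-E_tF)\,dt=\int_0^1(1-t)\operatorname{Cov}_t(F,U)\,dt.\tag{23}$$

Differentiation in $t$ is justified because $H_t\ge0$ and $U$ has only logarithmic singularities on a bounded domain. Differentiating the logarithm of the partition function gives $D=\Delta(U)$. Cauchy–Schwarz then gives

$$|\Delta(F)|^2\le D\,\sup_t\operatorname{Var}_tF.\tag{24}$$

Fix $0<\delta<1<L$. The quadratic part of $U$ is $\frac12\sum_\theta(A_1-A_0)|\hat u|^2$. Split it into $U_{\rm low}+U_{\rm mid}+U_{\rm high}$, according as $d|\theta|$ lies in $(0,\delta)$, $[\delta,L]$ or $(L,\infty)$. Call the rest $U_{\rm rem}$. The constants in the next three estimates do not depend on $\delta$ or $L$.

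*Remainder.* We have $|V(y)-\frac12(y-1)^2|\le|y-1|^3(1+1/y)$. Hölder's inequality and (11) give
$$|\Delta(U_{\rm rem})|\le CN\sum_k|w_k-1|\,\varepsilon_k^3\le CNd^{-3/2}.$$

*High frequencies.* By (10) and (13), $\operatorname{Var}_tU_{\rm high}\le Cd^{-2}\sum_{d|\theta|>L}\theta^{-2}\le CN/(dL)$. Thus (24) gives
$$|\Delta(U_{\rm high})|\le C\sqrt{DN/(dL)}.$$

*Low frequencies.* For $x=d|\theta|\le1$ we have $A_t\ge c|\theta|(1-t+tx)$. Also $\int_0^1(1-t+tx)^{-1}dt\le\log(e/x)$. By (10) and (12),
$$|\Delta(U_{\rm low})|\le C\sum_{d|\theta|<\delta}\log\frac e{d|\theta|}\le C\frac Nd\,\delta\log\frac e\delta.$$

*Middle frequencies.* We claim that for each $t$,

$$\frac dN\sum_{\delta\le d|\theta|\le L}|A_tS_t-1|\to0.\tag{25}$$

Take the tent $g_j=(1-|j|/\ell)_+$, now with $\ell=\lfloor d/L\rfloor$. At the frequencies in (25), $|\hat g|^2\ge\ell^2/(4N)$, so $|\hat g|^2A_t\ge c_{\delta,L}\,d/N$. In particular, $\gamma=\langle g,A_tg\rangle$ is bounded away from zero. It is bounded above by (15).

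Apply Lemma 2(a) along subsequences on which $\gamma$ converges. Fatou's lemma gives
$$\sum_\theta|\hat g|^2A_t^2S_t=\operatorname{Var}_t\langle A_tg,u\rangle\ge\gamma^2E_t\operatorname{Var}(\rho_u)\ge\gamma-o(1).$$
In the other direction, (12) and (15) give
$$\sum_\theta|\hat g|^2(A_t^2S_t-A_t)_+\le C\langle g,B_tg\rangle\to0.$$
Together these show that $\sum_\theta|\hat g|^2A_t\,|A_tS_t-1|\to0$, which proves (25).

At the middle frequencies, both $|A_1-A_0|/A_t$ and $A_tS_t$ are bounded. By (25) and dominated convergence in $t$, replacing $S_t$ by $1/A_t$ changes $\Delta(U_{\rm mid})$ by $o(N/d)$. Moreover,
$$\int_0^1(A_1-A_0)\Big(\frac1{A_0}-\frac1{A_t}\Big)dt=V(A_1/A_0).$$

Collect the four contributions and write $X=dD/N$. We obtain
$$\Big|X-\frac1{2\pi}\int_\delta^LV(r)\,d\omega\Big|\le C\sqrt{X/L}+C\delta\log(e/\delta)+o(1).$$
This shows first that $X$ is bounded. Letting $\delta\to0$ and $L\to\infty$ then gives $X\to\mathcal J$. ∎

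***Exact results for two profiles.***—For equal weights, $r(\omega)=\frac2\pi\int_0^\omega(1-\cos x)x^{-2}dx<\min(1,\omega/\pi)$. Since $V$ decreases on $(0,1]$,
$$\mathcal J>\frac1{2\pi}\int_0^\pi V(\omega/\pi)\,d\omega=\frac14.$$
This proves Theorem 2(b). Numerical quadrature, which no proof uses, gives $\mathcal J\approx0.274$.

We turn to (5), which is suggested by the continuum limit of the best linear predictor in (22). The inequality $1-(1+v)^{-1/2}\le v^{3/4}$ gives $0\le1-W_*(x)\le x^{3/2}\int_0^{\pi/2}(\cos\varphi)^{-1/2}d\varphi$. So (5) is a profile. Its function (4) is

$$r_*(\omega)=\frac{\pi\omega}4\big[J_0(\omega/2)^2+J_1(\omega/2)^2\big],\tag{26}$$

where $J_0,J_1$ are Bessel functions.

To verify (26), put
$$\mathcal E(x)=\int_0^{\pi/2}\sqrt{\cos^2\varphi+x^2\sin^2\varphi}\,d\varphi=\int_x^1\frac{v^2\,dv}{\sqrt{(1-v^2)(v^2-x^2)}}.$$
Then $(\mathcal E(x)/x)'=-W_*(x)/x^2$ and $\mathcal E(1)=\kappa_*$. Integration by parts in (4) gives $r_*(\omega)=\frac2\pi\int_0^1\mathcal E(x)\,x^{-1}\sin\omega x\,dx$. Differentiating and exchanging integrals, we find
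$$r_*'(\omega)=\int_0^1\frac{v^2J_0(\omega v)}{\sqrt{1-v^2}}\,dv=\frac\pi4\big[J_0(\omega/2)^2-J_1(\omega/2)^2\big].$$
The last step uses Neumann's formula $J_n(x)^2=\frac2\pi\int_0^{\pi/2}J_0(2x\sin\varphi)\cos2n\varphi\,d\varphi$ [13]. Since $[x(J_0^2+J_1^2)]'=J_0^2-J_1^2$, Eq. (26) follows.

By monotone convergence,

$$2\pi\mathcal J=\lim_{y\to\infty}\int_0^\infty\frac{y^2}{\omega^2+y^2}\,(r_*-1-\log r_*)\,d\omega.\tag{27}$$

We treat $r_*-1$ and $\log r_*$ separately. Differentiation verifies that
$$\int_0^{2x}(r_*-1)\,d\omega=\pi x^2\big[J_0(x)^2+J_1(x)^2\big]-\pi xJ_0(x)J_1(x)-2x.$$
The standard expansions at large $x$ [13] give $\pi x^2(J_0^2+J_1^2)=2x-\cos2x+O(1/x)$ and $\pi xJ_0J_1=-\cos2x+O(1/x)$. The integral therefore tends to zero. An integration by parts shows that $r_*-1$ contributes nothing to (27).

For the logarithm, put $\phi(x)=\sqrt{(1-x)/x}$ and
$$\Psi(z)=-iz\int_0^1\phi(x)e^{izx}dx=\int_0^1(1-e^{izx})\,(-\phi'(x))\,dx.$$
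The substitution $x=(1-\cos\tau)/2$ gives $\Psi(\omega)=-\frac{i\pi\omega}2e^{i\omega/2}(J_0-iJ_1)(\omega/2)$. Hence $|\Psi(\omega)|^2=\pi|\omega|\,r_*(|\omega|)$.

Since $\phi$ decreases, $\Psi$ has positive real part in the upper half-plane. Thus $\log\Psi$ has bounded imaginary part, and $\log|\Psi|$ is the Poisson integral of its boundary values. Expanding $\phi$ at zero gives $\Psi(iy)=\sqrt{\pi y}\,[1-1/(4y)+O(y^{-2})]$. Therefore
$$\frac2\pi\int_0^\infty\frac{y\log r_*(\omega)}{\omega^2+y^2}\,d\omega=\log\frac{\Psi(iy)^2}{\pi y}=-\frac1{2y}+O(y^{-2}).$$
Substitution in (27) gives $2\pi\mathcal J=\pi/4$, so $\mathcal J=1/8$.

It remains to prove uniqueness. Theorems 1 and 2(a) show that $1/8$ is the minimum over the convex set of profiles. Since $r$ is affine in the profile and $V$ is strictly convex, every minimizer has $r=r_*$.

For such a minimizer, the finite signed measure $(W-W_*)x^{-2}dx+(\kappa-\kappa_*)\delta_1$ on $(0,1]$ annihilates $1-\cos\omega x$ for every $\omega$. Its even extension has constant Fourier transform and no atom at zero, so it vanishes. This proves Theorem 2(c). ∎

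***Size of the integral equation.***—We finally prove Theorem 3. That the eigenfunctions are polynomials was observed in [4]. The task is to find the right polynomial space and show that $T$ is invertible on it.

Put $p_i=\beta_{i+1}+\dots+\beta_d$, with $p_d=0$. Let $\mathcal V$ be the space of polynomials in $a_1,\dots,a_{d-1}$ of degree at most $p_i$ in each $a_i$. Define $\mathcal V'$ in the same way with the bounds $p_{i+1}$. Then $\dim\mathcal V=\mathcal N$, and (6) shows that $T\mathcal V\subset\mathcal V$.

After $d-1$ applications of $T$, the arguments of $\psi$ involve only the positions $b_1<\dots<b_{d-1}$ of the added levels. All dependence on $a$ is in the kernel
$$\mathcal K(a,b)=\prod_{i,j\ge1,\ i+j\le d}(a_i+b_j)^{\beta_{i+j}}.$$
Since $\mathcal K(\cdot,b)\in\mathcal V$, the range of $T^{d-1}$ lies in $\mathcal V$. It remains to show that $T$ is injective on $\mathcal V$.

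Define $e_n(a)$ by $\prod_i(y+a_i)^{\beta_{i+1}}=\sum_{n=0}^{p_1}y^ne_n(a)$. We claim that

$$\mathcal V=\bigoplus_{n=0}^{p_1}e_n\mathcal V'.\tag{28}$$

On polynomials in two vectors $\mathbf z,\mathbf a\in\mathbb C^2$, the operators $\mathbf a\cdot\partial_{\mathbf z}$ and $\mathbf z\cdot\partial_{\mathbf a}$ generate $\mathfrak{sl}_2$. The weight is $\deg_{\mathbf a}-\deg_{\mathbf z}$. In a finite-dimensional representation, the $k$th power of the raising operator maps weight $-k$ bijectively onto weight $k$. Thus $(\mathbf a\cdot\partial_{\mathbf z})^{\beta_{i+1}}$ maps bidegree $(p_i,p_{i+1})$ bijectively onto bidegree $(p_{i+1},p_i)$.

In affine variables $z,a_i$, this map is a nonzero multiple of
$$(y+z)^{p_i}f(a_i)\longmapsto(y+z)^{p_{i+1}}(y+a_i)^{\beta_{i+1}}f(a_i).$$
Compose these bijections for $i=1,\dots,d-1$. The result maps onto $\mathcal V$, and sends $(y+z)^{p_1}f$ to $\sum_ny^ne_nf$ for $f\in\mathcal V'$. Comparing powers of $y$ proves (28).

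Now let $0\ne\psi\in\mathcal V$, and define
$$f_n(a)=\int_0^\infty e^{-\mu s}s^{\beta_1+n}\,\psi(s,a_1,\dots,a_{d-2})\,ds\in\mathcal V'.$$
With $\partial=\sum_i\partial/\partial a_i$, Taylor's formula gives
$$T\psi=\sum_{n\ge0}\frac{\partial^n}{n!}(e_0f_n),\qquad e_n=\frac{\partial^ne_0}{n!}.$$

The polynomial $\psi$ has degree at most $p_1$ in $s$, and the moment matrix of $e^{-\mu s}s^{\beta_1}ds$ is positive definite. Hence $f_0,\dots,f_{p_1}$ are not all zero, and every later $f_n$ is a linear combination of them.

Let $\tau=\max_{n\le p_1}(\deg f_n-n)$, using total degree. For $n>p_1$ we then have $\deg f_n\le\tau+p_1<\tau+n$. Write $\tilde f_n$ for the homogeneous part of $f_n$ of degree $\tau+n$. By Leibniz's rule, the part of $T\psi$ of degree $p_1+\tau$ is
$$\sum_{n=0}^{p_1}\frac{\partial^n}{n!}(e_0\tilde f_n)=\sum_{l=0}^{p_1}e_l\sum_{n=l}^{p_1}\frac{\partial^{\,n-l}\tilde f_n}{(n-l)!}.$$
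The inner sums belong to $\mathcal V'$. For the largest $l$ with $\tilde f_l\ne0$, the inner sum equals $\tilde f_l$. By (28), $T\psi\ne0$, which proves (7).

It follows that $T^{d-1}$ maps onto $\mathcal V$, so $\mathcal K$ has rank $\mathcal N$. Cut an open chain of $2d-2$ spacings at its middle level. Its weight is $\mathcal K(a,b)$ times a positive function of each half, so it also has rank $\mathcal N$. A matrix product has rank at most the matrix dimension across this cut. This proves the last assertion. ∎

When all $\beta_k=1$, the kernel $\mathcal K$ is, up to signs of the variables, the top double Schubert polynomial. In that case its rank $d!$ also follows from the Cauchy identity of Lascoux and Schützenberger [14].

***Conclusion.***—For $1\ll d\ll N$, a model of range $d$ loses at least $(1-o(1))/(8d)$ nats per level against the circular ensemble, at every fixed $\beta>0$. Logarithmic pair interactions with the weights (5) attain this bound, so many-body terms bring no gain at leading order. In this regime the optimal gas of range $\lceil d/2\rceil$ is already more accurate than the equal-weight gas of range $d$. For integer $\beta$, the transfer matrix of the equal-weight gas grows factorially with $d$, while its loss falls only as $1/d$.

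The accuracy bounds concern the relative entropy of the full spacing distribution, and individual statistics may be approximated faster. They do not address the proposed correspondence with banded matrices and kicked rotors.
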